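# Rate-Independent Chemical Reaction Networks: Sharp Convergence Times and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasić, Chalk, Luchsinger, Khurshid and Soloveichik proved that a non-competitive chemical reaction network (CRN) converges to any static state it can reach, whatever the rate constants, and asked how fast. We strengthen the conclusion of their theorem and weaken its hypothesis. Under mass action with at most $d\ge2$ reactants per reaction, a non-competitive CRN attains relative error $\varepsilon$ by time $H^d/((d-1)\kappa\varepsilon^{d-1})$. Here $\kappa$ is the least normalized rate constant, and $H$ is a notion of depth that remains finite in the presence of loops. The bound is sharp, including its constant. We then replace non-competition by a condition that is necessary and sufficient for convergence under all fair kinetics, and show that this condition already forces error $O(t^{-1/(d-1)})$. Recognizing the CRNs for which the convergence theorem holds is coNP-complete. If only an output is rate-independent, the time spent with error above $\varepsilon$ is $O(\varepsilon^{-d})$, and this exponent is also optimal. Finally, we determine the worst-case speed of CRNs compiled from binary-weight ReLU networks.

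**Significance.** A chemical computation must be read out at some finite time. Computation by stoichiometry guarantees the right answer in the limit, but that guarantee does not say when to look. We give a waiting time that can be calculated from the reaction list, the input and lower bounds on the rates. We also identify exactly the networks whose final state no fair kinetics can alter.

---

Some chemical reaction networks compute by stoichiometry alone. The reaction $A+B\to C$ eventually makes an amount of $C$ equal to the smaller of its two inputs, however quickly it runs. Such rate-independent networks are attractive to engineers because stoichiometry can be set exactly, while rates cannot [2].

The main theorem of Vasić et al. [1, Theorem 1] makes a large class of these networks easy to verify. If a CRN is *non-competitive*, then one path from the initial state to a static state proves convergence to that state, even after a perturbation that respects stoichiometry. The theorem leaves two questions. First, it gives no time bound, and its authors ask how speed depends on the structure of the CRN and of the neural network it implements. Second, non-competition is only a sufficient condition.

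In the first part of this paper we answer the question about speed. Theorem 1 gives an explicit completion time for every CRN and initial state covered by [1], with loops, catalysts and perturbations allowed. Theorem 2 gives the exact asymptotic order of the error on each input.

In the second part we drop all structural assumptions. Theorem 3 characterizes convergence under all fair kinetics and shows that the same power law holds whenever the criterion is met. Theorem 4 shows that, unless P = NP, no efficiently checkable class of CRNs can give the convergence theorem its full scope. Theorem 5 treats CRNs in which only the output is rate-independent. These can be almost quadratically slower.

In the last part we apply the analysis to ReLU neural networks. All proofs are in the SI Appendix.

## 1. Chemical Reaction Networks

A CRN has finitely many species and reactions. Reaction $j$ has $r_j(S)$ copies of species $S$ among its reactants, with $1\le\sum_S r_j(S)\le d$. The entry $M_{Sj}$ of the *stoichiometry matrix* is the net change in $S$ caused by $j$.

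A *state* $x$ assigns a concentration $x(S)\ge0$ to each species. A reaction is *applicable* at $x$ if all its reactants are present, and $x$ is *static* if no reaction is applicable. A *path* is a finite sequence of steps from a state $x$ to a state $x+Mu$, where $u\ge0$ is supported on reactions applicable at $x$. Its *total flux* is the sum of these vectors $u$. We write $a\to b$ if a path leads from $a$ to $b$. As in [1], a CRN is *non-competitive* if a species that one reaction decreases is never a reactant of another.

Fix an initial state $a$. A list of distinct reactions is *causal* if each reactant of each member is present in $a$ or is increased by an earlier member. A reaction is *live* from $a$ if it occurs in some causal list, and *dead* otherwise. Concatenating lists shows that the live reactions together form a causal list. If $u$ is supported on live reactions, no dead reaction is applicable at $a+Mu$.

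We describe kinetics by the accumulated flux of each reaction.

**Definition 1.** A *run* from $a$ is a locally absolutely continuous flux $u(t)$, $t\ge0$, such that:

- $u(0)=0$, and $u$ vanishes on dead reactions;
- $x(t)=a+Mu(t)\ge0$;
- for almost every $t$, the rate $\dot u_j$ is positive if $j$ is applicable at $x(t)$ and zero otherwise.

The run is *fair* if, for every $\delta>0$ and every reaction with finite total flux, the times at which all its reactants are at least $\delta$ have finite measure. It is *fast* if there are constants $k_j>0$ with $\dot u_j\ge k_j\prod_S x(S)^{r_j(S)}$ almost everywhere.

A mass-action solution that exists for all time is a fast run, and fast runs are fair. The measure condition is needed once rates may depend on time: $X\to Y$ never completes at the positive rate $\exp(-t)\,x(X)$. We place no upper bound on rates.

For a static state $b$, let $Z_j$ be the set of reactants of $j$ that are absent from $b$. Put
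$$d_j=\sum_{S\in Z_j}r_j(S),\qquad d_*=\max_{j\text{ live}}d_j .$$
Thus $1\le d_*\le d$. In statements about speed we assume that some reaction is live.

## 2. Timing CRN Computation by Stoichiometry

### A. Non-competitive CRNs

Let the CRN be non-competitive, and let $a\to b$ with $b$ static. The total flux $u^*$ does not depend on the path, and it is positive exactly on the live reactions (SI Appendix B). Define the *supply* of $S$ and, when it is positive, the share of it made by reaction $i$:
$$T_S=a(S)+\sum_i\max(M_{Si},0)\,u_i^*,\qquad P_{Si}=\frac{\max(M_{Si},0)\,u_i^*}{T_S}.$$
For a vector $h$ indexed by live reactions, write $P_Sh=\sum_iP_{Si}h_i$.

**Definition 2.** *Depth.* The depth $H$ is the least value of $\max_jh_j$ over vectors $h\ge0$ satisfying
$$h_j\ge1+P_Sh\quad\text{for every live $j$ and every reactant $S$ of $j$.}\tag{1}$$

Informally, $H$ is the worst-case expected number of reactions met in tracing a molecule's ancestry back to the initial state. It is the value of a linear program, and Lemma 3 shows that it is finite. Suppose the relation "$i$ increases a reactant of $j$" has no loops and its longest chain has $D$ reactions. Then $H\le D$, as we see by taking $h_j$ to be the length of the longest chain ending at $j$.

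**Theorem 1.** *Let the CRN be non-competitive, let $a\to b$ with $b$ static, and let $a\to a'$. Let $\rho:(0,1]\to(0,\infty)$ be nondecreasing. Consider a run from $a'$ in which, at almost every time, for every $\theta\in(0,1]$ and every $j$ live from $a$,*
$$x(S)\ge\theta T_S\ \text{ for all reactants $S$ of $j$}\quad\Longrightarrow\quad\dot u_j\ge u_j^*\rho(\theta).$$
*Then, for $0<\varepsilon<1$, every species satisfies $|x(t)(S)-b(S)|\le\varepsilon T_S$ whenever*
$$t\ \ge\ H\int_{\varepsilon/H}^1\frac{d\theta}{\rho(\theta)}.$$
*In particular, for mass action or any fast run, put $\kappa=\min_{j\text{ live}}k_j\prod_ST_S^{r_j(S)}/u_j^*$. Then it suffices that*
$$t\ge\frac{H^d}{(d-1)\,\kappa\,\varepsilon^{d-1}}\quad(d\ge2),\qquad\qquad t\ge\frac H\kappa\ln\frac H\varepsilon\quad(d=1).\tag{2}$$

Every run stays in the box $0\le x(S)\le T_S$. By compactness, any continuous rate law that is positive on applicable reactions therefore has a suitable $\rho$.

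For bimolecular CRNs the bound is $H^2/(\kappa\varepsilon)$. The size of the network enters only through $H$ and $\kappa$, and the perturbation $a'$ does not enter at all. In particular, stacking slow reactions never worsens the exponent of $\varepsilon$.

**Proposition 1.** *Fix $d\ge2$ and $\kappa>0$.*

*(a) There are non-competitive mass-action systems of arbitrarily large depth $H$ that first attain the accuracy in Theorem 1 at time exactly $H^d(\varepsilon^{1-d}-1)/((d-1)\kappa)$.*

*(b) For every $D$ there is a loop-free one, with $H=D$, that needs time at least $D^d/(2^d\kappa\varepsilon^{d-1})$ for all $\varepsilon\le1/2$.*

Thus the constant in (2) is optimal for $d\ge2$, and the dependence on depth is optimal even without loops. A particular input may converge faster than the worst case. Its exponent can be read off from the final state.

**Theorem 2.** *Let the CRN be non-competitive, let $a\to b$ with $b$ static, and let $x(t)$ be the mass-action solution from $a$, with any rate constants. If $d_*=1$, then $x(t)\to b$ exponentially fast. If $d_*\ge2$, then*
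$$t^{1/(d_*-1)}\,\bigl(x(t)-b\bigr)$$
*converges to a nonzero vector.*

### B. CRNs with competition

In a general CRN, a unique reachable static state does not ensure convergence, because the kinetics may keep a loop of reactions turning forever. The following finite object captures every obstruction.

**Definition 3.** *Lasso.* A lasso from $a$ is a pair of vectors $w,v\ge0$, supported on live reactions, such that:

- $w$ is positive on every live reaction;
- $a+Mw\ge0$ and $Mv\ge0$;
- $v_j>0$ for every reaction $j$ applicable at the *endpoint* $a+Mw+Mv$.

The flux $w$ is applied once, and $v$ can be repeated indefinitely. When $v=0$ the endpoint is static.

**Theorem 3.** *Let $a$ be a state and $b$ a static state of an arbitrary CRN. Every fair run from $a$ converges to $b$ if and only if every lasso from $a$ has endpoint $b$.*

*In that case mass-action solutions from $a$ exist for all time. Moreover, every fast run from $a$ converges exponentially if $d_*=1$, and satisfies*
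$$\|x(t)-b\|=O\bigl(t^{-1/(d_*-1)}\bigr)\quad\text{if }d_*\ge2 .$$

The implied constant may depend on the run. The exponent is optimal by Theorem 2. Perturbations are handled by applying the theorem to each $a'$ with $a\to a'$. For non-competitive CRNs this recovers the theorem of [1] (SI Appendix D).

As an example with competition, add two cancellation reactions to the ReLU module of [1]:
$$X^+\to N+Y^+,\qquad N+X^-\to Y^-,\qquad X^++X^-\to\varnothing,\qquad Y^++Y^-\to\varnothing .$$
Here $v\ge0$ and $Mv\ge0$ force $v=0$. The conserved quantities $x^++n-x^-$ and $y^+-y^--n$ determine the static state, so Theorem 3 applies.

The criterion concerns all fair runs, which is more demanding than mass action alone. For instance, $A\rightleftharpoons B\to C$ converts everything to $C$ under mass action, but a fair run can return $B$ to $A$ ever faster and leave some $A$ forever.

Non-competition can be checked at a glance. The full class of CRNs for which the convergence theorem holds is harder to recognize.

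**Theorem 4.** *It is coNP-complete to decide whether a given CRN has the following property: whenever $a\to b$ with $b$ static and $a\to a'$, every fair run from $a'$ converges to $b$.*

*Hardness holds even if every reaction has two reactants and two products. It also holds with mass-action solutions in place of fair runs.*

### C. Rate-independent outputs

Often only an output matters, such as the concentration of one species or a dual-rail difference. The other species may then oscillate or grow without bound. Rate independence still forces a speed, but with a different exponent.

**Theorem 5.** *In an arbitrary CRN, let $y$ be a linear function of the state that converges to the same value $f$ along every fair run from $a$. Then along each fast run from $a$, the set*
$$\{t:|y(x(t))-f|>\varepsilon\}$$
*has measure $O(\varepsilon^{-d})$ as $\varepsilon\to0$.*

*The exponent is optimal for each $d\ge2$. For every $\gamma\in(1/d,1)$ there is such a system with a mass-action solution whose output error is at least $c(1+t)^{-\gamma}$ for all $t$, where $c>0$.*

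Thus a bimolecular CRN with a rate-independent output may need time almost $\varepsilon^{-2}$, whereas a non-competitive one needs only $O(\varepsilon^{-1})$.

## 3. BReLU: Speed of Binary-Weight ReLU Neural Networks

Consider a network with inputs in layer $0$ and ReLU nodes in layers $1,\dots,L$. Each node receives a bias and a $\pm1$-weighted sum of at most $\Delta$ nodes of the preceding layer. In terms of fluxes, the optimized CRN of [1, Section 4] works as follows.

Every node has two cumulative output rails $\beta^+,\beta^-$ and represents the value $\beta^+-\beta^-$. For an input, the rails are the fluxes of the unimolecular reactions that consume $X^+$ and $X^-$.

A ReLU node also has input rails $\alpha^+,\alpha^-$. The rail $\alpha^\pm$ is the corresponding part of the bias, plus $\beta^\pm$ of each predecessor of weight $+1$, plus $\beta^\mp$ of each predecessor of weight $-1$. The node has one bimolecular reaction. If its flux is $u$, its reactants have concentrations $\alpha^+-u$ and $\alpha^--u$, and the output rails are $\beta^+=\alpha^+$ and $\beta^-=u$.

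This CRN has depth at most $L+1$. By Theorem 2, its state converges exponentially unless some node ends at its kink, with $\alpha^+=\alpha^->0$. In that case the distance to the final state is $\Theta(1/t)$. The absolute output error has a bound independent of the width and the biases.

**Theorem 6.** *Assume mass action with all rate constants at least $1$ and all input concentrations at most $B$. Put $t_0=\max(0,\ln(\Delta B))$. For $t>t_0$, every output has error at most*
$$\frac{(L+1)^2}{t-t_0}\quad(\Delta=1),\qquad\qquad\frac{20\,\Delta^{L-1}}{t-t_0}\quad(\Delta\ge2).$$
*For all $\Delta\ge2$ and $L\ge1$, some network with unit rate constants and $B=1$ has error at least $\Delta^{L-1}\bigl(1/(1+t)-\exp(-t)\bigr)$.*

## 4. Related Work

The reachability model is due to Chen, Doty, Reeves and Soloveichik [2]. They also introduced fair rate schedules, with a definition different in detail from ours, and proved convergence for feedforward CRNs. Degrand, Fages and Soliman [3] raised the problem of deciding rate independence and gave sufficient graphical conditions for state-dependent rate laws. The supplies $T_S$ and the example $A\rightleftharpoons B\to C$ appear in their work. These convergence results, like that of [1], are qualitative.

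The closest quantitative result is that of Seelig and Soloveichik [4], who found completion time quadratic in the number of layers for trees of bimolecular reactions. Theorem 1 and Proposition 1 extend that scaling law to all non-competitive CRNs, all reaction orders and all accuracies. Anderson and Joshi [5] design mass-action modules that converge exponentially at input-independent speed. Fan et al. [6] bound exponential rates through a Hurwitz Jacobian and leave singular Jacobians open. The power laws proved here lie in the singular case.

Several of our tools come from elsewhere. Lemma 1 is the known description of continuous reachability [2, 10], and Fraca and Haddad [10] proved coNP-completeness of a different property, deadlock-freeness of continuous Petri nets. The inequality $u\le u^*$ is essentially [1, Lemma 1]. It parallels the least action principle for abelian networks [8], which Faul et al. [7] connect to discrete non-competitive CRNs. Linear potentials characterize bounded executions of discrete CRNs [9]. Monotonicity in flux coordinates is developed in [11], weighted maximum norms give polynomial decay for homogeneous cooperative systems in [12], and weights of the form (1) are standard for stochastic shortest path problems [13].

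## 5. Conclusion

Rate independence carries a guarantee of speed. Under kinetics at least as fast as mass action, with $d\ge2$, the time spent with error above $\varepsilon$ is $O(\varepsilon^{1-d})$ when all fair runs converge to one static state. It is $O(\varepsilon^{-d})$ when they agree only on the output. Both exponents are optimal. Non-competition adds an explicit, optimal constant that is uniform over perturbations.

We have not characterized the larger class of CRNs that converge correctly for all constant mass-action rates. It also remains open whether cancellation reactions can reduce the time needed by well-conditioned neural networks.

## Supplementary Information Appendix

Whenever the initial state $a$ is fixed, we delete the reactions that are dead from $a$. Inequalities between vectors, including strict ones, hold entry by entry.

### A. Paths and runs

The first lemma reduces reachability to a condition on total flux.

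**Lemma 1.** *A vector $u\ge0$ is the total flux of a path from $a$ if and only if $a+Mu\ge0$ and the support of $u$ can be arranged in a causal list.*

*Proof.* Given a path, list its reactions in order of first use.

Conversely, number the support $1,\dots,n$ in causal order, and put $u^{[m]}(s)=(s,s^2,\dots,s^m,0,\dots,0)$. A reaction can decrease only its own reactants. So if a species is absent from $a$, the first listed reaction that changes it must increase it.

Now consider the lowest power of $s$ in each coordinate. For all small $s>0$, the vector $a+Mu^{[m]}(s)$ is nonnegative, and it is positive on every species present in $a$ or increased by one of $1,\dots,m$. These states, for $m=0,\dots,n$, therefore form a path. All $n$ reactions are applicable at its end, and one more step with flux $u-u^{[n]}(s)\ge0$ completes it. ∎

In particular, if $a\to a'$, every reaction live from $a'$ is live from $a$.

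**Lemma 2.** *In any run, $u_j(t)>0$ for every live $j$ and every $t>0$.*

*Proof.* Choose $t_1>0$ so that the species present in $a$ remain present on $[0,t_1]$. We show, by induction along a causal list, that $\dot u_j>0$ almost everywhere on $(0,t_1)$.

Let $S$ be a reactant of $j$ that is absent from $a$. An earlier reaction increases $S$ and has positive rate almost everywhere. At almost every time when $x(S)=0$, the reactions that decrease $S$ have rate zero, so $\dot x(S)>0$. But a nonnegative function cannot have positive derivative at an interior zero. Hence $S$ is present almost everywhere, and so $j$ is applicable almost everywhere. ∎

We will twice use the following consequence.

**Observation.** *Suppose every reaction strictly decreases $\pi\cdot x$ for some fixed $\pi\ge0$. Then every fair run from $a$ converges to a static state reachable from $a$.*

Indeed, all total fluxes are finite, so the run converges. The limit is static by fairness, and reachable by Lemmas 1 and 2.

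### B. Proof of Theorem 1 and Proposition 1

Assume the CRN is non-competitive, and let $u^*$ be the total flux of a path from $a$ to a static state $b$. Non-competition says that a reactant of $j$ can be decreased only by $j$. We first check that the depth is well defined.

**Lemma 3.** *We have $u^*>0$, and (1) has a solution $h\ge0$.*

*Proof.* Number the live reactions $1,\dots,n$ in causal order. Suppose $j$ is the first with $u_j^*=0$. Each reactant of $j$ is present in $a$ or is produced on the path, and none is consumed. Then $j$ is applicable at $b$, a contradiction. So $u^*>0$, and every reactant has positive supply.

Let $p$ be the least positive number among the $P_{Si}$ and the ratios $a(S)/T_S$. Put $q=p/2$ and $g_j=1-q^j$. For a reactant $S$ of $j$, either $a(S)/T_S\ge p$, or $P_{Si}\ge p$ for some $i<j$. In both cases
$$P_Sg=1-\frac{a(S)}{T_S}-\sum_iP_{Si}q^i\le1-pq^{j-1}=g_j-q^j .$$
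Thus $h=g/q^n$ satisfies (1). ∎

Fix an optimal $h$, so that $1\le h_j\le H$. The next lemma says that the reaction furthest behind, as weighted by $h$, is never short of reactants.

**Lemma 4.** *Let $u\ge0$ and $x=a+Mu\ge0$. Put $e_j=1-u_j/u_j^*$ and $V=\max_je_j/h_j$. Then:*

*(a) $0\le e_j\le1$ for all $j$;*

*(b) if $j$ attains the maximum, then $x(S)\ge VT_S$ for every reactant $S$ of $j$.*

*Proof.* Let $S$ be a reactant of $j$. Its initial amount plus its production under $u$ is $T_S(1-P_Se)$. Only $j$ can consume it, so its consumption is $(T_S-b(S))(1-e_j)$. Subtracting gives
$$x(S)=T_S\,(e_j-P_Se)+b(S)\,(1-e_j).\tag{3}$$

(a) Clearly $e_j\le1$. Suppose $\min_ie_i/h_i=-m<0$, attained at $j$. Since $b$ is static, $j$ has a reactant with $b(S)=0$. Then (3) and (1) give $x(S)/T_S\le-m(h_j-P_Sh)\le-m$, a contradiction.

(b) By (3) and (1), $x(S)\ge T_SV(h_j-P_Sh)\ge T_SV$. ∎

Applying (a) in both directions to two paths shows that $u^*$ is unique. Part (a) also gives $x(S)\le T_S$, so mass-action solutions exist for all time.

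*Proof of Theorem 1.* Let $u^0$ be the total flux of a path $a\to a'$, and apply Lemma 4 to $u^0+u(t)$. The function $V(t)\in[0,1]$ is nonincreasing and locally absolutely continuous.

At almost every $t$ we have $\dot V=\dot e_j/h_j$ for each maximizing $j$, because $V-e_j/h_j$ is nonnegative and vanishes at $t$. Lemma 4(b) and the hypothesis on rates give
$$\dot V\le-\rho(V)/H\qquad\text{almost everywhere while }V>0 .$$
If $V(t)>\varepsilon/H$, a change of variables yields
$$\frac tH\le\int_{V(t)}^{V(0)}\frac{d\theta}{\rho(\theta)}<\int_{\varepsilon/H}^1\frac{d\theta}{\rho(\theta)} .$$
So from the stated time on, $V\le\varepsilon/H$, and hence $0\le e_j\le\varepsilon$ for all $j$.

Now $b(S)-x(S)=\sum_jM_{Sj}u_j^*e_j$. Total production and total consumption of $S$ under $u^*$ are each at most $T_S$, so this sum lies in $[-\varepsilon T_S,\varepsilon T_S]$. For a fast run, take $\rho(\theta)=\kappa\theta^d$ and integrate. ∎

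*Proof of Proposition 1.* (a) For $n\ge2$, take the ring
$$dX_i\to dX_{i+1}\quad(1\le i<n),\qquad dX_n\to X_1+Y .$$
Put $q=d^{-1/n}$, $a(X_i)=(1-q)q^{-i}$ and $a(Y)=0$. The flux $u_i^*=q^{-i}/d$ exhausts every $X_i$. The supply of $X_i$ is $q^{-i}$, and the preceding reaction makes a share $q$ of it.

Summing (1) around the ring shows that $H\ge1/(1-q)$, and a constant $h$ attains this value. It tends to infinity with $n$.

Choose rate constants with $k_iT_{X_i}^d/u_i^*=\kappa$. By (3) and uniqueness of solutions, all $e_i$ equal the solution of $\dot e=-\kappa(e/H)^d$, $e(0)=1$. The relative errors of $X_i$ and $Y$ are $e/H$ and $e$. Solving $e(t)=\varepsilon$ gives the stated time.

(b) Take $dX_i\to dX_{i+1}$ for $1\le i\le D$, with rate constants $\kappa/d$, and start with one unit of $X_1$. Then $H=D$. With $e_0=0$ we have
$$\dot e_i=-\kappa(e_i-e_{i-1})^d,\qquad e_i(0)=1 .$$
Put $\lambda=2\varepsilon/D$ and $\ell_i(t)=\lambda i-\kappa\lambda^dt$. Then $e_0\ge\ell_0$ and $e_i(0)\ge\ell_i(0)$.

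Suppose $e_{i-1}\ge\ell_{i-1}$ at all times. Whenever $e_i<\ell_i$, we have $0\le e_i-e_{i-1}<\lambda$, so $e_i-\ell_i$ is increasing. Hence $e_i\ge\ell_i$ at all times.

The error in $X_{D+1}$ is therefore $e_D\ge2\varepsilon-\kappa\lambda^dt$. It exceeds $\varepsilon$ until time $\varepsilon/(\kappa\lambda^d)$, which is the stated bound. ∎

### C. Proof of Theorem 2

By Theorem 1, $x(t)\to b$. So the reactants of $j$ outside $Z_j$ are eventually bounded below, and Lemma 4(b) gives $\dot V\le-cV^{d_*}$ for some $c>0$ and almost all large $t$. This settles the case $d_*=1$.

Assume $d_*\ge2$, and put $\gamma=1/(d_*-1)$. The same inequality shows that $z(t)=t^\gamma e(t)$ is bounded. We prove that it converges.

Define $G_j(z)=\prod_{S\in Z_j}(z_j-P_Sz)^{r_j(S)}$. By (3), each factor is nonnegative along the solution, and $\dot e_j=-c_j(t)G_j(e)$, where $c_j(t)$ tends to a limit $c_j>0$. With $\tau=\ln t$, this becomes
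$$\frac{dz_j}{d\tau}=\gamma z_j-c_j(t)\,t^{\gamma(d_*-d_j)}\,G_j(z).\tag{4}$$
Let $\underline z$ and $\overline z$ be the entrywise lower and upper limits of $z$. Then $\underline z_j\ge P_S\underline z$ for every $S\in Z_j$.

Call $j$ *critical* if $d_j=d_*$. For such $j$ we have $\dot e_j\ge-Ce_j^{d_*}$ for some constant $C$, and $e_j(0)=1$. Hence $\underline z_j>0$, and we may set
$$\lambda=\max_{j\text{ critical}}\overline z_j/\underline z_j\ \ge1 .$$

We use the fluctuation lemma [16]: a bounded $C^1$ function on a half-line approaches its upper limit along some sequence tending to infinity on which its derivative tends to zero, and likewise for its lower limit. Apply this to $z_j(\tau)$, and pass to subsequences along which the whole vector $z$ converges. We obtain limits $\zeta$ and $\zeta'$, depending on $j$ and lying between $\underline z$ and $\overline z$, with $\zeta_j=\overline z_j$ and $\zeta'_j=\underline z_j$. Equation (4) then gives two cases.

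- If $j$ is not critical, then $G_j(\zeta)=0$. So $\overline z_j\le P_S\overline z$ for some $S\in Z_j$.
- If $j$ is critical, then $c_jG_j(\zeta)=\gamma\overline z_j$ and $c_jG_j(\zeta')=\gamma\underline z_j$.

We claim that $\overline z\le\lambda\underline z$. Otherwise $m=\max_j(\overline z_j-\lambda\underline z_j)/h_j$ is positive, and it is attained at a noncritical $j$. For the species $S$ from the first case,
$$mh_j\le P_S(\overline z-\lambda\underline z)\le mP_Sh\le m(h_j-1),$$
which is impossible.

Now take a critical $j$ attaining $\lambda$. By the claim, $\zeta\le\lambda\zeta'$, with equality in coordinate $j$. Each factor of $G_j(\zeta)$ is therefore at least $\lambda$ times the corresponding factor of $G_j(\zeta')$, counting factors with multiplicity. The second case gives
$$\gamma\lambda\underline z_j=c_jG_j(\zeta)\ge\lambda^{d_*}c_jG_j(\zeta')=\gamma\lambda^{d_*}\underline z_j .$$
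Thus $\lambda=1$, and $z$ converges.

It follows that $t^\gamma(x(S)-b(S))=-\sum_jM_{Sj}u_j^*z_j$ converges for every $S$. For critical $j$ we have $G_j(\lim z)>0$. So by (3), the limit is positive for each $S\in Z_j$. ∎

### D. Proof of Theorem 3

We first show that every lasso describes a possible long-term behavior.

**Lemma 5.** *For every lasso $(w,v)$ from $a$, there are $t_1>0$ and a fair run from $a$ with*
$$x(t_1+s)-(a+Mw)-sMv\to0\qquad(s\to\infty).$$

*Proof.* Number the reactions in causal order, and set $u_j(t)=t^j$ on $[0,t_1]$. By the proof of Lemma 1, for small $t_1$ the state is nonnegative and all reactants are present on $(0,t_1]$. We may also assume $u(t_1)<w$. Continue with
$$u(t_1+s)=(1-\exp(-s))\,w+\exp(-s)\,u(t_1)+sv .$$
All rates are positive, and
$$x(t_1+s)=(1-\exp(-s))(a+Mw)+\exp(-s)\,x(t_1)+sMv .$$
All reactants thus remain present, so this is a run.

A reaction with $v_j>0$ has infinite total flux. Any other reaction has a reactant on which both $a+Mw$ and $Mv$ vanish, and that reactant tends to zero. Hence the run is fair. ∎

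*Necessity.* If every fair run converges to $b$, Lemma 5 gives $Mv=0$ and $a+Mw=b$ for every lasso.

*Sufficiency.* Assume every lasso has endpoint $b$. Tucker's theorem [14] states that for any real matrix $M$ there are $\pi\ge0$ and $v\ge0$ with
$$M^\top\pi\le0,\qquad Mv\ge0,\qquad\pi+Mv>0,\qquad v-M^\top\pi>0 .$$
These inequalities imply $\pi\cdot Mv=0$. Call $j$ *dissipative* if $(M^\top\pi)_j<0$. Every other reaction has $v_j>0$.

Take any $u^\circ>0$ with $a+Mu^\circ\ge0$. Such vectors exist by the proof of Lemma 1. Let
$$\Omega=\{a+Mw:\ w\ge u^\circ,\ a+Mw\ge0\}.$$
The function $\pi\cdot x$ is nonnegative on this polyhedron, so it attains its minimum there.

If $c=a+Mw$ is a minimizer, then so is $c+Mv$. No dissipative reaction is applicable at a minimizer, since applying a little of it would lower $\pi\cdot x$. Hence $(w,v)$ and $(w+v,v)$ are both lassos, and $c+Mv=c+2Mv=b$. We conclude that $Mv=0$, that $\pi>0$, and that $b$ is the unique minimizer on $\Omega$.

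Since $\pi>0$ and no reaction increases $\pi\cdot x$, the set $\Omega$ is a polytope, and mass-action solutions are bounded and exist for all time. Furthermore,
$$\text{some dissipative reaction is applicable at each }x\in\Omega\setminus\{b\}.\tag{5}$$
Otherwise, writing $x=a+Mw$ with $w\ge u^\circ$, the pair $(w,v)$ would be a lasso with endpoint $x$.

Given a fair run, choose $u^\circ=u(1)$, which is positive by Lemma 2. Then $x(t)\in\Omega$ for $t\ge1$. Dissipative reactions have finite total flux because $\pi\cdot x\ge0$. By fairness there are times $s_n\to\infty$ at which each dissipative reaction has a reactant below $1/n$.

By (5) and compactness, $x(s_n)\to b$. The nonincreasing function $\pi\cdot x(t)$ therefore tends to $\pi\cdot b$. Since $b$ is the unique minimizer, $x(t)\to b$.

*Speed.* We may assume $\Omega\ne\{b\}$. The cone generated by $\Omega-b$ is finitely generated, so its unit vectors form a compact set. For each such vector $\xi$, we have $b+s\xi\in\Omega\setminus\{b\}$ for some $s>0$. Uniqueness of the minimizer and (5) then give
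$$\pi\cdot\xi>0,\qquad\max_{j\text{ dissipative}}\ \min_{S\in Z_j}\xi(S)>0 .$$
Both expressions are continuous in $\xi$, so both are bounded below by some $c_0>0$.

Thus $U=\pi\cdot(x-b)$ is comparable to $\|x-b\|$ on $\Omega$. Also, at each $x\in\Omega$, some dissipative $j$ has $x(S)\ge c_0\|x-b\|$ for all $S\in Z_j$.

A fast run is fair, so it converges to $b$, and the reactants outside $Z_j$ are eventually bounded below. Hence $\dot U\le-c_1U^{d_*}$ for some $c_1>0$ and almost all large $t$. Integrating proves both rates. ∎

To recover the theorem of [1], let the CRN be non-competitive, with $a\to b$ static and $a\to a'$ by a path of flux $u^0$. For a lasso $(w,v)$ from $a'$, Lemma 4(a) gives $u^0+w+nv\le u^*$ for all $n$, so $v=0$. The endpoint is then static, and Lemma 4(b) forces $V=0$ there. So the endpoint is $b$.

### E. Proof of Theorem 4

*Membership.* By Theorem 3, a counterexample consists of a state $a$, the total fluxes of paths $a\to b$ and $a\to a'$ with $b$ static, and a lasso from $a'$ whose endpoint differs from $b$.

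Guess the supports of all these states and fluxes, including the endpoint. Also guess a species at which the endpoint differs from $b$, and the sign of the difference. The causality conditions of Lemma 1, liveness and applicability depend only on supports. What remains is a system of linear equations and strict or weak inequalities, whose feasibility can be decided in polynomial time.

*Hardness.* Given a CNF formula with $m$ clauses, take a species $L$ for each occurrence of a literal, and further species $C_1,\dots,C_{m+1},Y,W,K$. The reactions are:

1. $L+C_i\to L+C_{i+1}$, for each occurrence $L$ in clause $i$;
2. $2C_{m+1}\to C_1+W$;
3. $C_i+Y\to C_i+W$, for $1\le i\le m+1$;
4. $L+L'\to2K$, for each pair of complementary occurrences;
5. $K+S\to2K$, for each species $S\ne K$.

Total concentration is conserved. Give weight $0$ to $K$, weight $1$ to $W$ and each $L$, weight $2$ to $Y$, and weight $3m+3-i$ to $C_i$. Every reaction strictly decreases the total weight.

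By the Observation, the property holds if every state can reach only one static state. If some state can reach two, take them as $b$ and $a'$; the property then fails even for mass action. It remains to show that some state reaches two static states exactly when the formula is satisfiable.

Suppose it is satisfiable. Fix a satisfying assignment and choose one true occurrence in each clause. Start with one unit of each chosen occurrence, one of $C_1$ and one of $Y$. Give flux $2$ to each corresponding reaction of type 1, and flux $1$ to reaction 2. By Lemma 1 this is the flux of a path. It exhausts all the $C_i$ and ends in a static state with one unit of $Y$. Adding flux $1$ of $C_1+Y\to C_1+W$ gives a reachable static state with no $Y$.

Suppose it is unsatisfiable, and let $a$ be any state. There are two cases.

First, $a$ may contain $K$ or a complementary pair. Then every reachable static state contains $K$, because $K$ never decreases and literals change only when $K$ is made. By the type 5 reactions, such a state contains nothing else, so conservation determines it.

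Otherwise, reactions of types 4 and 5 are dead, and some clause has none of its literals present. View types 1 and 2 as the links of a ring through $C_1,\dots,C_{m+1}$. Call the link of a clause closed if none of its literals is present, and call all other links open. At least one link is closed.

In a static state, every open link has exhausted its source. Going around the ring from a closed link, this determines the total flux across each link in turn, and so determines the final amount of each $C_i$.

If no $C_i$ is present in $a$, then $a$ is already static. If some $C_i$ is present, a positive amount remains at the source of the next closed link, and so $Y$ ends at zero. Conservation then determines $W$. ∎

### F. Proof of Theorem 5

*Upper bound.* By Lemma 5, every lasso $(w,v)$ satisfies $y(a+Mw)=f$. Fix a fast run. For each set $Z$ of species and each $0<\theta<1$, define
$$Q=\{w\ge u(1):a+Mw\ge0\},\qquad Q_Z=\{w\in Q:\ a+Mw\text{ vanishes on }Z\},$$
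$$I(Z,\theta)=\bigl\{t\ge1:\ \{S:x(t)(S)<\theta\}=Z\bigr\}.$$
For fixed $\theta$, the sets $I(Z,\theta)$ partition $[1,\infty)$. The constants below do not depend on $\theta$.

If $Q_Z$ is empty, the total concentration in $Z$ attains a positive minimum on the polyhedron $Q$. Then $I(Z,\theta)$ is empty for small $\theta$.

Assume $Q_Z$ is nonempty. Hoffman's bound [15] states that the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So for $t\in I(Z,\theta)$, the flux $u(t)$ is within $C\theta$ of $Q_Z$. Let $R_Z$ be the set of reactions with no reactant in $Z$. There are two cases.

- Some $j\in R_Z$ has $w_j$ bounded on $Q_Z$. Then $u_j(t)\le C'$ on $I(Z,\theta)$, while $\dot u_j\ge k_j\theta^d$ almost everywhere on that set. Since $u_j$ is nondecreasing, the set has measure at most $C'/(k_j\theta^d)$.
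- Every $j\in R_Z$ has $w_j$ unbounded on $Q_Z$. For each such $j$, choose a recession direction of $Q_Z$ that is positive at $j$, and let $v$ be their sum. Then $v\ge0$, $Mv\ge0$, $Mv$ vanishes on $Z$, and $v$ is positive on $R_Z$. Since $u(1)>0$, the pair $(w,v)$ is a lasso for every $w\in Q_Z$. Hence $y(a+Mw)=f$ on $Q_Z$, and $|y(x(t))-f|\le C''\theta$ on $I(Z,\theta)$.

There are finitely many sets $Z$, so one constant $C''>0$ serves for all of them. Taking $\theta=\varepsilon/C''$ proves the bound.

*Optimality.* Consider the following reactions, with rate constants shown:
$$2A\xrightarrow{1/2}\varnothing,\qquad A+B\xrightarrow{\gamma}A+Y,\qquad dB\xrightarrow{1/d}dC,\qquad C+F\xrightarrow{1}B,\qquad dC\xrightarrow{1/d}dY .$$
Here we use species names for their concentrations. Start with $A=1$, $B=\beta\le1/2$, $F=d+2$ and $C=Y=0$.

Every reaction strictly decreases $A+2B+C+2F$. The sum $B+C+Y$ is conserved, and static states have $B=C=0$. By the Observation, $Y\to\beta$ along every fair run. The output error is $B+C$.

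Under mass action, $A=1/(1+t)$. With $\mu=(1+t)^\gamma(B+C)$, we have
$$\dot C=B^d-CF-C^d,\qquad\dot F=-CF,\qquad\dot\mu=\gamma(1+t)^{\gamma-1}C-(1+t)^\gamma C^d .$$
Consider the maximal initial interval on which $F\ge d+1$ and $\mu\le2\beta$, and put $g=(2\beta)^d(1+t)^{-\gamma d}$. On this interval, $B^d\le g$ and $-\dot g\le d\cdot g$. Therefore
$$\dot C-\dot g\le-(d+1)(C-g),$$
and so $C\le g$.

Since $\gamma d>1$ and $d\ge2$, the functions $g$, $(1+t)^{\gamma-1}g$ and $(1+t)^\gamma g^d$ are integrable on $[0,\infty)$. It follows that on the interval,
$$F\ge d+2-K_0\beta^d,\qquad|\mu-\beta|\le K_0\beta^d,$$
where $K_0$ depends only on $d$ and $\gamma$.

Choose $\beta$ so small that $K_0\beta^d\le\beta/2$. Then neither defining inequality can become tight, and the interval is $[0,\infty)$. Thus $B+C\ge(\beta/2)(1+t)^{-\gamma}$ for all $t$. ∎

### G. Proof of Theorem 6

All rails are nondecreasing, and they converge by Theorem 1. In the static limit, each ReLU node has $u=\min(\alpha^+,\alpha^-)$, so it represents the correct value. Define the *deficit* of a rail as its limit minus its current value.

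Put $s=t-t_0$, and define
$$W_0=1/\Delta,\qquad\sqrt{W_\ell}=1+\sqrt{\Delta W_{\ell-1}} .$$
We show by induction that every output rail in layer $\ell$ has deficit at most $W_\ell/s$. For inputs, the deficit is at most $B\exp(-t)\le\exp(-s)/\Delta\le W_0/s$.

At a node in layer $\ell$, both rails $\alpha^\pm$ have deficit at most $\Delta W_{\ell-1}/s$. This also handles $\beta^+=\alpha^+$. Let $\delta$ be the deficit of $\beta^-=u$. Each reactant then has concentration at least $\delta-\Delta W_{\ell-1}/s$.

Note that $W_\ell-\Delta W_{\ell-1}\ge\sqrt{W_\ell}$. So whenever $\delta\ge W_\ell/s$, we have $\dot\delta\le-W_\ell/s^2$. The function $\delta-W_\ell/s$ is negative for small $s$, and therefore can never become positive. This completes the induction.

An output error is the difference of two nonnegative deficits, so its absolute value is at most $W_L/s$. For $\Delta=1$ we have $W_L=(L+1)^2$. For $\Delta\ge2$,
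$$W_L\le\Delta^{L-1}\Bigl(2+\sum_{i\ge1}2^{-i/2}\Bigr)^2<20\,\Delta^{L-1}.$$

For the lower bound, use $\Delta$ nodes in each ReLU layer and no biases. Each first-layer node computes $\mathrm{ReLU}(x_1-x_2)$, and each later node sums the whole preceding layer. Start with one unit each of $X_1^+$ and $X_2^+$, so that the correct output is $0$.

In the first layer,
$$\dot u=(1-\exp(-t)-u)^2\le(1-u)^2,$$
so $1-u\ge1/(1+t)$. Each first-layer node thus represents a value of at least $1/(1+t)-\exp(-t)$. Every later node satisfies $\beta^+-\beta^-=\alpha^+-u\ge\alpha^+-\alpha^-$. Each further layer therefore multiplies this lower bound by $\Delta$. ∎
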